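# Finite Length of Inertial Proximal Processes in Finite Dimension, and Its Failure at Nesterov's Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the process $x_{n+1}=\mathcal T_n(x_n+\theta_n(x_n-x_{n-1}))$ in $\mathbb R^d$. The operators $\mathcal T_n$ are proximal or forward–backward steps, of fixed size and possibly with rapidly decaying errors, for a convex function that attains its minimum. We prove that $\sum_n|x_{n+1}-x_n|<\infty$ whenever $1/(1-\theta_n)$ increases, up to an additive constant, at a rate $c<1/3$. No Łojasiewicz inequality or error bound is assumed. The condition covers every inertia bounded away from $1$, and the accelerated choice $\theta_n=(n-1)/(n+\alpha-1)$ with $\alpha>3$ and arbitrary restarts. The value $1/3$ is sharp: for $1<\alpha\leqslant3$, and for Nesterov's original parameters, a generic convex problem on the real line produces iterates of infinite length. We give applications to common fixed points of countably many proximal mappings, under a decay condition on the weights, and to the heavy ball with friction.

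**Mathematics Subject Classifications (2020)** 47H09 · 47J26 · 65K05 · 90C25.

**Key words** inertial algorithm · finite length · self-contracted sequence · FISTA · common fixed point · heavy ball dynamical system.

## 1. Introduction

Let $H$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Extending the inertial proximal algorithm of Alvarez and Attouch [2], Maingé [17] considered the process

$$x_{n+1}:=\mathcal T_nv_n,\qquad v_n:=x_n+\theta_n(x_n-x_{n-1}),\qquad \theta_n\in[0,1),\quad n\geqslant1, \tag{1.1}$$

for averaged quasi-nonexpansive operators. His weak convergence theorems rest on the square summability of the steps, which is either assumed or obtained by keeping $\theta_n$ small. Square summability allows the iterates to travel infinitely far on the way to their limit. We ask when inertia is compatible with the stronger property $\sum_n|x_{n+1}-x_n|<\infty$.

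This can fail for the operators of [17] even in the plane and without inertia (Remark 3.1). We therefore work with steps that come from a convex function:

(C1): $\Phi\colon H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, $S:=\operatorname{argmin}\Phi\neq\emptyset$, and $\Phi(x_1)<\infty$.

(C2): There are $\varepsilon_n\geqslant0$ with $E:=\sum_{n\geqslant1}n^2\sqrt{\varepsilon_n}<\infty$ such that, for all $n\geqslant1$ and $q\in H$,

$$\Phi(x_{n+1})+\tfrac12|x_{n+1}-q|^2\leqslant\Phi(q)+\tfrac12|v_n-q|^2+\varepsilon_n .$$

Here are two examples.

(1) Let $g$ be proper, convex and lower semicontinuous, let $f$ be convex with a $\beta$-Lipschitz gradient, and let $0<s\leqslant1/\beta$. Then $\mathcal T_n=\operatorname{prox}_{sg}\circ(I-s\nabla f)$ satisfies (C2) with $\Phi=s(f+g)$ and $\varepsilon_n=0$ [6, Lemma 2.3]. This includes the inertial proximal algorithm, Nesterov's method [20] and FISTA [6].

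(2) To find a common fixed point of countably many mappings $T_i$, Maingé proposed the growing averages

$$x_{n+1}=\Big(\sum_{i=1}^n\gamma_i\Big)^{-1}\sum_{i=1}^n\gamma_iT_iv_n. \tag{1.2}$$

When the $T_i$ are projections or proximal mappings, (C2) holds on bounded sets, with errors governed by the tail of $(\gamma_i)$.

Our condition on the inertia concerns the damping time $\tau_n:=1/(1-\theta_n)$:

(H1): There are $b\geqslant0$ and $c\in[0,\frac13)$ such that $\tau_n\leqslant\tau_j+c(n-j)+b$ whenever $1\leqslant j\leqslant n$.

This is a one-sided condition, so the inertia may drop at any time. It holds for every sequence in $[0,\theta]$ with $\theta<1$. It also holds for

$$\theta_n=\frac{n-1}{n+\alpha-1} \tag{1.3}$$

exactly when $\alpha>3$.

Our main result, Theorem 3.3, is that if $H=\mathbb R^d$ and (C1), (C2), (H1) hold, then $(x_n)$ has finite length. The bound involves only $d,b,c$, the errors and the initial data. Theorem 4.2 shows that finite length fails generically, already in $\mathbb R$, for Nesterov's original parameters and for (1.3) with $1<\alpha\leqslant3$.

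Let us recall what is known. Without inertia, gradient curves and forward–backward sequences of convex functions are *self-contracted*: the distance to any later point is nonincreasing. Bounded self-contracted curves and sequences in $\mathbb R^d$ have finite length. See Manselli and Pucci [18], Daniilidis et al. [12], Böhm and Daniilidis [8], and Gupta et al. [15]. Inertia destroys self-contractedness. Finite length of inertial methods has instead been derived from the Kurdyka–Łojasiewicz inequality [7, 21] or from linear convergence [15]. Convex functions need not satisfy that inequality, even in the plane [9].

For general convex problems, the iterates are known to converge for inertia bounded away from $1$ [1], for (1.3) with $\alpha>3$ [5, 11], and for more general rules [4]. In the second case one has $\sum_n n|x_n-x_{n-1}|^2<\infty$, which does not imply finite length. Convergence for Nesterov's critical parameters was proved in [10, 16]. Ryu [23] then showed that the corresponding flow, with friction $3/t$, may converge along a path of infinite length. To our knowledge, finite length for all convex functions had not been established for any vanishing friction, and no discrete counterpart of Ryu's example was known.

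The proof begins with the energy and anchoring inequalities used in [1, 4, 11, 17]. We apply them to subsets of *later sublevel sets* rather than to minimizers, and we confine their defect to a bounded number of damping times. This shows that the orbit is almost self-contracted when viewed from suitably chosen iterates. The mean width argument of [18], in a nearly acute form as in [13], then completes the proof.

## 2. Preliminaries

We set

$$\delta_n:=|x_n-x_{n-1}|,\qquad \sigma_0:=0,\qquad \sigma_n:=\sum_{j=1}^n\frac1{\tau_j}.$$

The clock $\sigma_n$ counts elapsed damping times. Its increments are at most $1$, and it tends to infinity under (H1). Following Attouch and Cabot [4], we also set

$$t_n:=\sum_{i\geqslant n}\ \prod_{j=n}^{i-1}\theta_j,\qquad\text{so that}\qquad t_n=1+\theta_nt_{n+1}. \tag{2.1}$$

The next lemma is the only place where $c<1/3$ is essential.

**LEMMA 2.1.** *Assume* (H1), *and put $K:=\frac32(1+b)$ and $\kappa:=\frac14(1-3c)$. Then*

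$$1\leqslant t_n\leqslant\frac{\tau_n+b}{1-c}\leqslant K\tau_n. \tag{2.2}$$

*Moreover, there is $\ell\geqslant K$, depending only on $b$ and $c$, such that*

$$\tfrac12(1-\theta_n^2)\sum_{j=a+1}^nt_j\geqslant\tfrac32t_n+\kappa\tau_n\qquad\text{whenever } a\geqslant1,\ \sigma_n-\sigma_a\geqslant\ell. \tag{2.3}$$

*Proof.* Fix $n$. For $i\geqslant n$ let $\bar\tau_i:=\tau_n+b+c(i-n)\geqslant\tau_i$ and $\bar t_i:=\bar\tau_i/(1-c)$. Then

$$1+\theta_i\bar t_{i+1}\leqslant1+\Big(1-\frac1{\bar\tau_i}\Big)\frac{\bar\tau_i+c}{1-c}\leqslant\bar t_i .$$

By iteration, every partial sum in (2.1) is at most $\bar t_n$. This gives (2.2).

To prove (2.3), write $\tau:=\tau_n$. Suppose first that $\tau\geqslant\tau^*$, where $\tau^*$ is a large constant depending on $b,c$, and let $p:=\lfloor3(\tau-b)\rfloor$. Every index $j\geqslant1$ with $n-p\leqslant j\leqslant n$ satisfies

$$\tau_j\geqslant(1-3c)\tau-b\geqslant2\kappa\tau .$$

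If $a>n-p$, it follows that $\sigma_n-\sigma_a\leqslant3/(2\kappa)$. Taking $\ell>3/(2\kappa)$, we therefore have $a\leqslant n-p$.

For $n-p\leqslant j\leqslant n-1$, (H1) gives $w_j:=(j-n+p)/3\leqslant\tau_j$. By (2.1), $1+t_{j+1}-t_j=t_{j+1}/\tau_j>0$, and hence

$$t_{j+1}\geqslant w_j(1+t_{j+1}-t_j).$$

Let $B:=\sum_{j=n-p+1}^nt_j$. Summation by parts yields $B\geqslant\frac16p(p-1)+\frac13pt_n-\frac13B$, that is,

$$B\geqslant\tfrac18p(p-1)+\tfrac14pt_n .$$

Now $\frac12(1-\theta_n^2)=\frac1\tau(1-\frac1{2\tau})$ and $p=3\tau+O(1)$, where $O(1)$ depends only on $b,c$. Using (2.2), we obtain

$$\tfrac12(1-\theta_n^2)B-\tfrac32t_n\geqslant\tfrac98\tau-\tfrac34t_n-O(1)\geqslant\frac{3(1-3c)}{8(1-c)}\,\tau-O(1).$$

This is at least $\kappa\tau$ if $\tau^*$ is large enough.

Finally, suppose that $\tau<\tau^*$. The sum in (2.3) is at least $n-a\geqslant\ell$, so the left side is at least $\ell/(2\tau^*)$. The right side is at most $(\frac32K+1)\tau^*$. It suffices to enlarge $\ell$. □

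For a nonempty compact convex set $C\subset\mathbb R^d$, let $\omega(C)$ be the average of $\max_{x\in C}\langle u,x\rangle$ over unit vectors $u$. This is half the mean width. It is monotone under inclusion, and $0\leqslant\omega(C)\leqslant\operatorname{diam}C$.

**LEMMA 2.2.** *There is a constant $A_d$ with the following property. Let $(p_j)$ be a bounded sequence in $\mathbb R^d$, with closed convex hull $C$. Let $y\in\mathbb R^d$ and $e\geqslant0$ satisfy*

$$|p_i-p_j|\leqslant|y-p_j|+e\qquad\text{for all } i<j .$$

*Then*

$$\operatorname{dist}(y,C)\leqslant2(d+1)e+A_d\big[\omega(\operatorname{conv}(C\cup\{y\}))-\omega(C)\big].$$

*Proof.* We may assume that $y=0$ and $\rho:=\operatorname{dist}(0,C)>2(d+1)e$. Squaring the hypothesis gives, for $i<j$,

$$2\langle p_i,p_j\rangle\geqslant|p_i|^2-e^2-2e|p_j|\geqslant-2e|p_j| .$$

Hence the unit vectors $u_j:=p_j/|p_j|$ satisfy $\langle u_i,u_j\rangle\geqslant-e/\rho\geqslant-\mu^2$, where $\mu^2:=1/(2(d+1))$.

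A convex combination of $d+1$ of these vectors has squared norm at least $\frac1{d+1}-\mu^2=\mu^2$. By Carathéodory's theorem and separation, there is a unit vector $\xi$ with $\langle\xi,u_j\rangle\geqslant\mu$ for every $j$.

If $u$ is a unit vector with $|u+\xi|\leqslant\mu/2$, then $\langle u,p_j\rangle\leqslant-\mu\rho/2$ for every $j$. Adding the origin to $C$ therefore raises the support function by at least $\mu\rho/2$ on a spherical cap. The measure of this cap is positive and depends only on $d$. □

## 3. Finite Length of the Method

In this section we assume (C1), (C2), (H1), and normalize $\min\Phi=0$. We define

$$\eta_n:=\sum_{j\geqslant n}\varepsilon_j,\qquad W_n:=\Phi(x_n)+\tfrac12\delta_n^2+\eta_n,\qquad C_n:=\overline{\operatorname{conv}}\{x_j\mid j\geqslant n\}.$$

**LEMMA 3.1.** *For all $n\geqslant1$,*

$$W_{n+1}\leqslant W_n-\tfrac12(1-\theta_n^2)\delta_n^2. \tag{3.1}$$

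*Consequently $C_n\subset\{\Phi\leqslant W_n\}$ and $\sum_n\delta_n^2/\tau_n\leqslant2W_1$.*

*Proof.* Take $q=x_n$ in (C2) to get (3.1). Then $\Phi(x_j)\leqslant W_n$ for $j\geqslant n$, and the sublevel sets of $\Phi$ are closed and convex. The last assertion follows from $1-\theta_n^2\geqslant1/\tau_n$. □

The effect of inertia at an index $a\geqslant1$ will be measured by the number $e_a\geqslant0$ defined by

$$e_a^2:=\tau_a^2\delta_a^2+\sum_{n>a,\ \sigma_n<\sigma_a+\ell}\tau_n\delta_n^2+G_a,\qquad G_a:=\sum_{n\geqslant a}t_{n+1}\eta_n .$$

Apart from the error term $G_a$, it involves only the steps taken within $\ell$ damping times of $a$. By (2.2) and (H1), $t_{n+1}\leqslant K(2+b)\tau_1n$. Hence $G_a\leqslant K(2+b)\tau_1\sum_{j\geqslant a}j^2\varepsilon_j$, and

$$\sum_{a\geqslant1}\sqrt{G_a}\leqslant\sqrt{K(2+b)\tau_1}\;E. \tag{3.2}$$

**LEMMA 3.2.** *There is $C_0\geqslant1$, depending only on $b,c$, with the following property. If $1\leqslant a\leqslant m$ and $D$ is a nonempty closed convex subset of $\{\Phi\leqslant W_{m+1}\}$, then*

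$$\operatorname{dist}(x_m,D)^2+\kappa\sum_{n>a,\ \sigma_n\leqslant\sigma_m-\ell}\tau_n\delta_n^2\leqslant\big(\operatorname{dist}(x_a,D)+C_0e_a\big)^2. \tag{3.3}$$

*Proof.* Let $h:=\frac12\operatorname{dist}(\cdot,D)^2$ and $h_n:=h(x_n)$. The function

$$\tfrac12|x|^2-h(x)=\sup_{q\in D}\big(\langle x,q\rangle-\tfrac12|q|^2\big)$$

is convex, and $(1+\theta_n)x_n=v_n+\theta_nx_{n-1}$. It follows that

$$h(v_n)\leqslant h_n+\theta_n(h_n-h_{n-1})+\tfrac12\theta_n(1+\theta_n)\delta_n^2 .$$

Taking $q=P_Dv_n$ in (C2), we also get

$$h_{n+1}\leqslant h(v_n)+\tfrac12\delta_{n+1}^2-(W_{n+1}-W_{m+1})+\eta_n .$$

Set $P_n:=h_n+(t_n-1)(h_n-h_{n-1})$. We combine the last two inequalities, multiply by $t_{n+1}$ and use (2.1):

$$P_{n+1}-P_n\leqslant t_n\delta_n^2+\tfrac12t_{n+1}\delta_{n+1}^2-t_{n+1}(W_{n+1}-W_{m+1})+t_{n+1}\eta_n. \tag{3.4}$$

Let $a\leqslant s\leqslant m$. For $j\leqslant s$, (3.1) gives $W_j-W_{m+1}\geqslant\sum_{n=j}^s\frac12(1-\theta_n^2)\delta_n^2$. Summing (3.4) from $a$ to $s-1$ and exchanging the order of summation, we find

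$$P_s\leqslant P_a+t_a\delta_a^2+G_a+\sum_{n=a+1}^s\Big[\tfrac32t_n-\tfrac12(1-\theta_n^2)\sum_{j=a+1}^nt_j\Big]\delta_n^2 .$$

By Lemma 2.1, the bracket is at most $-\kappa\tau_n$ if $\sigma_n-\sigma_a\geqslant\ell$, and at most $\frac32K\tau_n$ otherwise. Also $h_a-h_{a-1}\leqslant\delta_a\operatorname{dist}(x_a,D)$, so that $P_a\leqslant\frac12(\operatorname{dist}(x_a,D)+Ke_a)^2$. For a suitable $C_0$ we thus have

$$P_s+\kappa\sum_{n=a+1}^s\tau_n\delta_n^2\leqslant A:=\tfrac12\big(\operatorname{dist}(x_a,D)+C_0e_a\big)^2\qquad(a\leqslant s\leqslant m). \tag{3.5}$$

It remains to pass from $P_s$ to $h_s$. We have

$$h_s=\Big(1-\frac1{t_s}\Big)h_{s-1}+\frac1{t_s}P_s. \tag{3.6}$$

Since $h_a\leqslant A$, induction gives $h_s\leqslant A$ for $a\leqslant s\leqslant m$. This proves (3.3) when its sum is empty.

Otherwise, let $\Sigma$ be that sum and let $n^*$ be its last index. By (3.5), $P_s\leqslant A-\kappa\Sigma$ for $n^*<s\leqslant m$. Then (3.6) and (2.2) give

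$$h_m-(A-\kappa\Sigma)\leqslant\kappa\Sigma\prod_{s=n^*+1}^m\Big(1-\frac1{t_s}\Big)\leqslant\kappa\Sigma\,\exp(-\ell/K)\leqslant\tfrac12\kappa\Sigma .$$

This is (3.3). □

**THEOREM 3.3.** *Let $H=\mathbb R^d$, and let $(x_n)$ be generated by* (1.1) *under* (C1), (C2) *and* (H1). *Then*

$$\sum_{n\geqslant1}|x_n-x_{n-1}|\leqslant C\Big[\operatorname{dist}(x_1,S)+\tau_1\Big(\sqrt{\Phi(x_1)-\min\Phi+\tfrac12|x_1-x_0|^2}+E\Big)\Big], \tag{3.7}$$

*where $C$ depends only on $d,b,c$. Moreover, $(x_n)$ converges to a point of $S$.*

*Proof.* Let $Q$ be the bracket in (3.7). We write $\lesssim$ for inequalities up to constants depending only on $d,b,c$. Put

$$C_1:=\kappa^{-1/2}\max\{(2d+3)C_0,\,A_d\},\qquad L:=1+16C_1^2(\ell+2).$$

For $k\geqslant1$, define

$$I_k:=\{n\mid(k-1)L<\sigma_n\leqslant kL\},\qquad R_k:=\Big(\sum_{n\in I_k}\tau_n\delta_n^2\Big)^{1/2}.$$

The sum of $1/\tau_n$ over $I_k$ lies between $L-1$ and $L+1$. By the Cauchy–Schwarz inequality, $\sum_{n\in I_k}\delta_n\leqslant\sqrt{L+1}\,R_k$. It is therefore enough to prove that $\sum_kR_k\lesssim Q$. We proceed in four steps.

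(1) *The first block and the diameter.* By (H1), $\tau_j\leqslant(1+b)\tau_1+j-1$. Hence

$$\sigma_n\geqslant\log\Big(1+\frac n{(1+b)\tau_1}\Big).$$

For $n\in I_1$ this gives $n\lesssim\tau_1$, and then $\tau_n\lesssim\tau_1$. By Lemma 3.1, $R_1\lesssim\tau_1\sqrt{W_1}\lesssim Q$. Since $\sigma_1+\ell\leqslant L$, (3.2) gives $e_1\lesssim Q$ as well. Lemma 3.2 with $a=1$ and $D=\{P_Sx_1\}$ now shows that

$$\operatorname{diam}\{x_n\mid n\geqslant1\}\lesssim Q. \tag{3.8}$$

(2) *Each block contains an index with a small defect.* For a fixed $n$, the sum of $1/\tau_a$ over those $a<n$ with $\sigma_a>\sigma_n-\ell$ is at most $\ell+1$. Therefore

$$\sum_{a\in I_k}\frac{e_a^2-G_a}{\tau_a}\leqslant(\ell+2)(R_k^2+R_{k+1}^2).$$

The weights $1/\tau_a$ add up to at least $L-1$. By the choice of $L$, some $a_k\in I_k$ satisfies

$$e_{a_k}\leqslant\frac{R_k+R_{k+1}}{4C_1}+\sqrt{G_{a_k}}. \tag{3.9}$$

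(3) *Motion reduces the mean width of the future.* Let $m:=\max I_{k+2}$ and $\omega_k:=\omega(C_{\min I_k})$. Every $n\in I_{k+1}$ satisfies $n>a_k$ and $\sigma_n\leqslant\sigma_m-\ell$. Lemma 3.2 with $D=C_{m+1}$ gives

$$\sqrt\kappa\,R_{k+1}\leqslant\operatorname{dist}(x_{a_k},C_{m+1})+C_0e_{a_k}. \tag{3.10}$$

Next, let $m<i<j$. Since $\Phi(x_j)\leqslant W_{i+1}$, we may apply Lemma 3.2 with final index $i$ and $D=\{x_j\}$. This gives

$$|x_i-x_j|\leqslant|x_{a_k}-x_j|+C_0e_{a_k}.$$

Thus Lemma 2.2 applies to $y=x_{a_k}$ and the sequence $(x_j)_{j>m}$. All these points lie in $C_{\min I_k}$, and $m+1=\min I_{k+3}$. Hence

$$\operatorname{dist}(x_{a_k},C_{m+1})\leqslant2(d+1)C_0e_{a_k}+A_d(\omega_k-\omega_{k+3}).$$

Together with (3.10), this yields

$$R_{k+1}\leqslant C_1\big(e_{a_k}+\omega_k-\omega_{k+3}\big). \tag{3.11}$$

(4) *Summation.* From (3.9) and (3.11),

$$\tfrac34R_{k+1}\leqslant\tfrac14R_k+C_1\big(\sqrt{G_{a_k}}+\omega_k-\omega_{k+3}\big).$$

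Summing over $k=1,\dots,N$, we obtain

$$\tfrac12\sum_{k=2}^{N+1}R_k\leqslant\tfrac14R_1+C_1\Big(\sum_{a\geqslant1}\sqrt{G_a}+3\omega_1\Big).$$

The right side is $\lesssim Q$ by step (1), (3.2) and (3.8). This proves (3.7).

In particular, $x_n$ and $v_n$ converge to a common point $\bar x$. Taking $q\in S$ in (C2) gives $\limsup_n\Phi(x_n)\leqslant\min\Phi$. By lower semicontinuity, $\bar x\in S$. □

**REMARK 3.1.** Lemmas 3.1 and 3.2 hold in every Hilbert space, but Theorem 3.3 does not: proximal sequences may fail to converge in norm [14]. Nor can (C2) be replaced by the firm quasi-nonexpansiveness used in [17]. On $\mathbb C$, let $Tx:=(\cos\vartheta)\exp(i\vartheta)x$ with $\vartheta:=\min\{|x|,1\}$. This mapping is continuous, its only fixed point is $0$, and $\langle x-Tx,x\rangle=|x-Tx|^2$. The orbit of $1$ satisfies $|x_{n+1}|=|x_n|\cos|x_n|$, which forces $\sum_n|x_n|^2=\infty$. Its steps have size $|x_n|\sin|x_n|$, so its length is infinite.

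## 4. Failure at the Critical Inertia

We now take $H=\mathbb R$, and replace (H1) by

(H2): $\theta_n=(t_n-1)/t_{n+1}$, where $t_1=1$ and $\frac12\leqslant t_{n+1}-t_n\leqslant\lambda$ for some $\lambda$.

In this section $(t_n)$ denotes the sequence in (H2). The condition holds for Nesterov's rule $t_{n+1}=\frac12\big(1+\sqrt{1+4t_n^2}\big)$. It also holds for (1.3) with $1<\alpha\leqslant3$, by taking $t_n=(n+\alpha-2)/(\alpha-1)$. For $\alpha=3$ we have $\tau_n=(n+2)/3$, which is exactly the excluded case $c=\frac13$, $b=0$ of (H1).

Let $\mathcal X$ be the set of nondecreasing nonexpansive mappings $T\colon\mathbb R\to\mathbb R$ with a fixed point in $[-1,1]$. It is a compact metrizable space for locally uniform convergence. Each $T\in\mathcal X$ is the proximal mapping of a proper lower semicontinuous convex function [19]. It can also be written $T=I-f'$, where $f$ is convex and $f'$ is $1$-Lipschitz.

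Fix $x_0\in\mathbb R$. For $T\in\mathcal X$, set $x_1:=Tx_0$ and $x_{n+1}:=Tv_n$. We write

$$\Delta_n:=x_n-x_{n-1},\qquad z_n:=x_n+(t_n-1)\Delta_n,$$

so that

$$z_{n+1}-z_n=t_{n+1}(x_{n+1}-v_n). \tag{4.1}$$

If $T=\operatorname{prox}_g$, then $W_n:=g(x_n)+\frac12\Delta_n^2$ is nonincreasing, as in (3.1).

**LEMMA 4.1.** *Assume* (H2), *and let $T=\operatorname{prox}_g$ with $g\geqslant g(0)=0$. If $\sup_n|x_n|\leqslant M$ and $\sum_n|\Delta_n|\leqslant M$, then $\sum_{n\geqslant2}t_nW_n\leqslant C_\lambda M^2$, where $C_\lambda$ depends only on $\lambda$.*

*Proof.* Fix $N$ and let $Z:=M+\max_{n\leqslant N}t_n|\Delta_n|$, so that $|z_n|\leqslant Z$ for $n\leqslant N$. Since $v_n-x_{n+1}\in\partial g(x_{n+1})$, (4.1) gives

$$\sum_{n=2}^Nt_ng(x_n)\leqslant\sum_{n=1}^{N-1}(z_n-z_{n+1})x_{n+1}=z_1x_1-z_Nx_N+\sum_{n=1}^{N-1}z_n\Delta_{n+1}\leqslant3MZ .$$

Also $\sum_{n\leqslant N}t_n\Delta_n^2\leqslant MZ$. Hence $\sum_{n=2}^Nt_nW_n\leqslant4MZ$.

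For $n\geqslant2$ we have $t_n^2\leqslant(2\lambda+1)\sum_{j=2}^nt_j$. Since $(W_n)$ is nonincreasing, it follows that $t_n^2\Delta_n^2\leqslant8(2\lambda+1)MZ$ for $2\leqslant n\leqslant N$. Thus

$$Z\leqslant2M+\sqrt{8(2\lambda+1)MZ},$$

which bounds $Z/M$ in terms of $\lambda$ alone. □

The next proof uses the fact that $|x|$ is an extremal potential for the critical flow; see [3, 24]. We insert a very shallow, smoothed copy of it at the bottom of an arbitrary convex function.

**THEOREM 4.2.** *Assume* (H2) *and fix $x_0\in\mathbb R$. The set of $T\in\mathcal X$ for which $\sum_n|x_{n+1}-x_n|=\infty$ is a dense $G_\delta$ subset of $\mathcal X$.*

*Proof.* Each $x_n$ depends continuously on $T$. The set of mappings whose orbit has length at most $M$ is therefore closed. By Baire's theorem, it suffices to show that this set has empty interior. Suppose that it contains a nonempty open set $U$.

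(1) *Flattening the bottom.* Take $T\in U$, with a fixed point $y_0\in[-1,1]$. For a small $r\leqslant\frac13$, choose an interval $J=[y_-,y_+]\subset[-1,1]$ of length $4r$ containing $y_0$. Define $T_1:=P_J$ on $[y_--r,y_++r]$ and, for $u\geqslant0$,

$$T_1(y_++r+u):=y_++T(y_0+u)-y_0,\qquad T_1(y_--r-u):=y_-+T(y_0-u)-y_0 .$$

Then $T_1\in\mathcal X$, $\operatorname{Fix}(T_1)=J$ and $|T_1-T|\leqslant9r$. Fix $r$ so that $T_1\in U$. Write $T_1=\operatorname{prox}_{g_1}$, where $g_1\geqslant0$ vanishes exactly on $J$.

The orbit of $T_1$ has finite length, so it converges to a point of $J$. Fix $n_0\geqslant2$ such that this orbit satisfies

$$\operatorname{dist}(v_{n_0-1},J)<r/4,\qquad|\Delta_{n_0}|<r/4. \tag{4.2}$$

One of the points $y_-+r$ and $y_-+3r$ is at distance at least $r$ from $z_{n_0}$. We move the origin to that point. Both endpoints of $J$ then have modulus between $r$ and $3r$.

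(2) *Adding a shallow well.* Fix $\Lambda>1$ and set $w:=r^2/(64\Lambda^2)$. For $\varphi>0$, let

$$\psi(x):=\varphi\big(\sqrt{x^2+w^2}-w\big).$$

This function satisfies

$$|\psi'|\leqslant\varphi,\qquad0\leqslant\psi''\leqslant\varphi/w,\qquad x\psi'(x)\leqslant\psi(x)+\varphi w,\qquad\psi(x)\geqslant\varphi(|x|-w). \tag{4.3}$$

Let $T_2:=\operatorname{prox}_{g_1+\psi}$. Since $T_2v=T_1(v-\psi'(T_2v))$, we have $|T_2-T_1|\leqslant\varphi$. From now on we consider the orbit of $T_2$, with $\varphi$ small. Then $T_2\in U$, (4.2) still holds, and $|z_{n_0}|\geqslant r/2$. By Lemma 4.1,

$$\sum_{n\geqslant2}t_nW_n\leqslant M', \tag{4.4}$$

where $M'$ does not depend on $\Lambda$ or $\varphi$.

By (4.2), $x_{n_0}\in J$ and $W_{n_0}\leqslant r^2/8$. Hence $|\Delta_n|\leqslant r/2$ for $n\geqslant n_0$. By induction, $x_n\in J$ for all $n\geqslant n_0$.

(3) *An almost conserved quantity.* Let $\mathcal E_n:=t_n^2\psi(x_n)+\frac12z_n^2$, so that $\mathcal E_{n_0}\geqslant r^2/8$. Consider $n>n_0$.

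If $x_n$ is an endpoint of $J$, then $\Delta_n$ is zero or points out of $J$. Hence $|z_n|\geqslant r$ and $\mathcal E_n\geqslant r^2/2$.

If $x_n$ is interior to $J$, then (4.1) reads $z_n=z_{n-1}-t_n\psi'(x_n)$. Consequently

$$\tfrac12z_n^2-\tfrac12z_{n-1}^2=-t_n\psi'(x_n)x_n-t_n(t_n-1)\psi'(x_n)\Delta_n-\tfrac12t_n^2\psi'(x_n)^2 .$$

By (4.3), $\psi'(x_n)\Delta_n\leqslant\psi(x_n)-\psi(x_{n-1})+\frac\varphi{2w}\Delta_n^2$. By (H2), $t_n(t_n-1)\geqslant t_{n-1}^2-\frac14$. Using (4.3) again, we get

$$\mathcal E_n\geqslant\mathcal E_{n-1}-\tfrac14\psi(x_{n-1})-t_n\varphi w-\frac\varphi{2w}t_n^2\Delta_n^2-\tfrac12t_n^2\varphi^2. \tag{4.5}$$

Let $N$ be the last index with $t_N\leqslant\Lambda\varphi^{-1/2}$, and note that $N\leqslant2t_N$. We sum the four losses in (4.5) over $n_0<n\leqslant N$. The second contributes at most $2\Lambda^2w=r^2/32$. For fixed $\Lambda$, each of the other three contributes $O(\sqrt\varphi)$; for the third we use (4.4).

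Start from the last visit to an endpoint of $J$, or from $n_0$ if there is none. For small $\varphi$ we obtain

$$\mathcal E_n\geqslant r^2/16\qquad(n_0\leqslant n\leqslant N).$$

(4) *Contradiction.* Let $\varphi^{-1/2}\leqslant t_n\leqslant\Lambda\varphi^{-1/2}$. For small $\varphi$ this implies $n\geqslant n_0$, so $|x_n|\leqslant3r\leqslant1$. By (4.3), $x_n^2\leqslant|x_n|\leqslant w+t_n^2W_n$. Therefore

$$r^2/16\leqslant\mathcal E_n\leqslant2t_n^2W_n+x_n^2\leqslant3t_n^2W_n+w,$$

and so $t_nW_n\geqslant r^2/(64t_n)$. The sum of $1/t_n$ over these indices is at least $\lambda^{-1}\log\Lambda-o(1)$ as $\varphi\to0$. By (4.4),

$$r^2\log\Lambda\leqslant64\lambda M' .$$

Since $\Lambda$ is arbitrary, this is impossible. □

**REMARK 4.1.** For Nesterov's parameters the iterates converge [10, 16], so Theorem 4.2 produces convergent orbits of infinite length. It shows that the constant $1/3$ in (H1) cannot be attained. We do not claim that finite length fails for every sequence $(\theta_n)$ violating (H1).

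## 5. Applications to Splitting, Common Fixed Points and the Heavy Ball

We begin with the accelerated forward–backward method. Restarts, such as those of [22], may be chosen adaptively, since (H1) is a condition on the realized sequence only.

**COROLLARY 5.1.** *Let $H=\mathbb R^d$. Let $f,g,s$ be as in example* (1), *with $S:=\operatorname{argmin}(f+g)\neq\emptyset$, and put $T:=\operatorname{prox}_{sg}\circ(I-s\nabla f)$. Let $x_1=Tx_0$ and $x_{n+1}=Tv_n$, where*

$$\theta_n=\frac{k_n-1}{k_n+\alpha-1},\qquad k_1=1,\qquad k_{n+1}\in\{1,k_n+1\}.$$

*If $\alpha>3$, then*

$$\sum_{n\geqslant0}|x_{n+1}-x_n|\leqslant C(d,\alpha)\operatorname{dist}(x_0,S).$$

*If $1<\alpha\leqslant3$ and $k_n=n$, the length may be infinite, even with $d=1$ and $g=0$.*

*Proof.* For $\alpha>3$, (H1) holds with $b=0$ and $c=1/\alpha$, and $\tau_1=1$. Let $q:=P_Sx_0$. The inequality in (C2), applied to the step from $x_0$ to $x_1$, gives

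$$\Phi(x_1)-\min\Phi+\tfrac12|x_1-q|^2\leqslant\tfrac12|x_0-q|^2 .$$

The bracket in (3.7) is therefore at most $3\operatorname{dist}(x_0,S)$. The last assertion follows from Theorem 4.2. □

Next we return to the scheme (1.2). For firmly nonexpansive mappings, [17] proves convergence when $(\theta_n)$ is nondecreasing with supremum below $1/3$, or under a summability assumption on the steps.

**COROLLARY 5.2.** *Let $T_i=\operatorname{prox}_{g_i}$, $i\geqslant1$, be proximal mappings on $\mathbb R^d$, for instance projections onto closed convex sets. Assume that $S:=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. Let $\gamma_i>0$ satisfy*

$$\sum_{i\geqslant1}\gamma_i=1,\qquad\sum_{n\geqslant1}n^3\sqrt{r_n}<\infty,\qquad\text{where } r_n:=\sum_{i>n}\gamma_i .$$

*Under* (H1), *every sequence generated by* (1.2) *has finite length and converges to a point of $S$.*

*Proof.* Fix $q^*\in S$, and let $f_i$ be the Moreau envelope of $g_i-\min g_i$. Then $\nabla f_i=I-T_i$ is nonexpansive, and $0\leqslant f_i\leqslant\frac12|\cdot-q^*|^2$. Put

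$$F:=\sum_{i\geqslant1}\gamma_if_i,\qquad F_n:=(1-r_n)^{-1}\sum_{i\leqslant n}\gamma_if_i .$$

We have $\operatorname{argmin}F=S$ and $|F-F_n|\leqslant\frac12r_n|\cdot-q^*|^2$. Moreover, (1.2) reads $x_{n+1}=v_n-\nabla F_n(v_n)$.

Let $n_0<N$ and $M:=\max_{n_0\leqslant n\leqslant N}|x_n-q^*|$. Let $\Phi$ equal $F$ on the closed ball of centre $q^*$ and radius $M$, and $+\infty$ elsewhere. By example (1) applied to $F_n$, the inequality in (C2) holds for $n_0\leqslant n<N$ with $\varepsilon_n=r_nM^2$. For the purpose of the estimate, continue the sequence after $x_N$ with exact steps $\operatorname{prox}_\Phi$.

Theorem 3.3, applied from the index $n_0$, gives

$$\mathcal L:=\sum_{n=n_0+1}^N\delta_n\leqslant A(n_0)+C\tau_{n_0}M\sum_{n\geqslant n_0}n^2\sqrt{r_n},$$

where $A(n_0)$ does not depend on $N$. Since $\tau_{n_0}=O(n_0)$, we can fix $n_0$ so that the coefficient of $M$ is at most $\frac12$. As $M\leqslant|x_{n_0}-q^*|+\mathcal L$, the length $\mathcal L$ is bounded independently of $N$.

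The sequence is therefore bounded. Applying Theorem 3.3 with a ball that contains all of it shows that its limit lies in $S$. □

Because the constant in (3.7) does not depend on the step size, the estimate passes to the dynamical system that motivated (1.1).

**COROLLARY 5.3.** *Let $f\colon\mathbb R^d\to\mathbb R$ be convex, with locally Lipschitz gradient and $S:=\operatorname{argmin}f\neq\emptyset$. Let $\gamma\colon[s_0,\infty)\to(0,\infty)$ be continuous, and suppose that for some $c\in[0,\frac13)$,*

$$\frac1{\gamma(s')}-\frac1{\gamma(s)}\leqslant c(s'-s)\qquad(s_0\leqslant s\leqslant s').$$

*Then every solution of $\ddot x+\gamma(s)\dot x+\nabla f(x)=0$ satisfies*

$$\int_{s_0}^\infty|\dot x|\,ds\leqslant C(d,c)\Big[\operatorname{dist}(x(s_0),S)+\frac1{\gamma(s_0)}\sqrt{f(x(s_0))-\min f+\tfrac12|\dot x(s_0)|^2}\,\Big].$$

*In particular, this holds for every constant friction, and for $\gamma(s)=\alpha/s$ with $\alpha>3$ and $s_0>0$.*

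*Proof.* For $h>0$, let $\gamma_n:=\gamma(s_0+(n-1)h)$. Consider (1.1) with

$$\mathcal T_n=\operatorname{prox}_{h^2f},\qquad\theta_n=\frac1{1+h\gamma_n},\qquad x_1=x(s_0),\qquad x_0=x_1-h\dot x(s_0).$$

Since $\tau_n=1+1/(h\gamma_n)$, (H1) holds with $b=0$. With $u_n:=(x_n-x_{n-1})/h$, the process reads

$$u_{n+1}=\frac{u_n}{1+h\gamma_n}-h\nabla f(x_{n+1}),\qquad x_{n+1}=x_n+hu_{n+1}.$$

This is a consistent Euler scheme for the equation, and $(u_n)$ is bounded uniformly in $h$ by (3.1). Its polygonal interpolants thus converge to $x$, uniformly on bounded time intervals, as $h\to0$.

Apply (3.7) with $\Phi=h^2f$, and note that $h\tau_1\to1/\gamma(s_0)$. The result follows from the lower semicontinuity of length. □

**REMARK 5.1.** We have not optimized the dependence of the constants on $d$, nor the decay required of $(\varepsilon_n)$ and $(r_n)$.
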